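\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hA}{\widehat{A}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Self-Tuning Regulator with Exponential Forgetting Tolerates\\ Small Parameter Variations Only in Dimensions One and Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the self-tuning regulator with a forgetting factor, which estimates a linear plant by exponentially weighted least squares and cancels the estimated dynamics. Forgetting is meant to handle plants that change over time. We ask whether the loop is stable when the change is small enough and Gaussian noise excites every direction, and we answer this for fully actuated plants of every dimension $n$. For $n\ge3$ it is not. For every forgetting factor there is a deterministic periodic perturbation of the plant, of arbitrarily small amplitude, under which the average cost tends to infinity almost surely. A perturbation of arbitrarily small total variation already causes exponential divergence with positive probability, with or without forgetting. For $n\le2$ the loop is mean-square stable under every sufficiently small perturbation, even an adversarial one. Both results build on the analysis of the non-stationarity bias that Touati and Vincent gave for bandits and linear MDPs.
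\end{abstract}

\section{Introduction}

The self-tuning regulator \citep{astrom1973,borisson1979} is a basic algorithm of adaptive control. At each step it fits a linear model by least squares and applies the input that would minimize the variance of the next output if the model were exact. For constant plants, its stability and optimality were proved by \citet{guochen1991}.

A main reason to use adaptive control is that plants change. The standard provision for this is a \emph{forgetting factor}, which discounts old data exponentially \citep{astrom1977}. The theory of the resulting loop is much less complete. Tracking bounds for the estimator assume that the regressors are exciting and have bounded moments \citep{glp1993}. In closed loop, the second assumption is the stability one wants to prove. Stability theorems for time-varying plants change the estimator, usually by normalizing the data or projecting the estimate \citep{kreisselmeier1986,middleton1988,guo1990}. The familiar failures, covariance windup and bursting, come from a lack of excitation \citep{fortescue1981,anderson1985}. This leaves a basic question for which we know of neither a proof nor a counterexample:
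\begin{center}
\emph{Under fully exciting noise, is the unmodified regulator stable when the plant varies little enough?}
\end{center}

We show that the answer is yes in dimensions one and two, and no in every higher dimension. The destabilizing plant is periodic and fixed in advance. It can be taken arbitrarily close to zero, in which case applying no input at all is nearly optimal.

Our starting point is the work of \citet{touati2020} on non-stationary linear MDPs. They view weighted least squares as estimating a \emph{weighted average model}, whose weights are matrices. They point out that earlier bandit analyses had wrongly treated these weights as if they formed a convex combination. Their corrected bias bound pays the square root of a bound on the condition number of the Gram matrix. With bounded features, this only worsens a regret rate. In a control loop, however, the prediction error is the next regressor. A large bias can then create an ill-conditioned Gram matrix, which creates the next large bias. We show that this feedback can sustain itself exactly when $n\ge3$.

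\section{Problem Statement}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{x}_V=(x^\top Vx)^{1/2}$. The standard basis of $\R^n$ is $e_1,\dots,e_n$, and $x_{t,i}$ is the $i$-th coordinate of $x_t$.

\subsection{Time-Varying Plants and Stability}
The plant is
\begin{equation}
x_{t+1}=A_tx_t+u_t+w_{t+1},\qquad t\ge0,
\end{equation}
with observed state $x_t\in\R^n$, input $u_t\in\R^n$ and unknown matrices $A_t$. The initial state is deterministic and the $w_t$ are independent $N(0,I)$ vectors. Each $A_t$ is measurable with respect to $\F_t=\sigma(w_1,\dots,w_t)$. This setting favours the regulator: every direction is actuated and excited, and the input gain is known.

\begin{definition}
A regulator \emph{tolerates small variations} if there is $\Delta>0$ such that $\sup_t\E\norm{x_t}^2<\infty$ for every $x_0$, every matrix $A$ and every plant with $\sup_t\norm{A_t-A}\le\Delta$. A trajectory \emph{explodes} if $\liminf_t t^{-1}\log\norm{x_t}>0$.
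\end{definition}

\section{The Regulator}

Fix a forgetting factor $\eta\in(0,1]$ and $\lambda>0$. At time $t$ the regulator computes
\begin{equation}
V_t=\lambda_tI+\sum_{\tau<t}\eta^{t-\tau}x_\tau x_\tau^\top,\qquad
\hA_t=\Big(\sum_{\tau<t}\eta^{t-\tau}(x_{\tau+1}-u_\tau)x_\tau^\top\Big)V_t^{-1},
\end{equation}
and applies $u_t=-\hA_tx_t$. All our results hold for two versions:
\begin{itemize}
\item $\lambda_t=\lambda\eta^t$, which is textbook recursive least squares with forgetting;
\item $\lambda_t=\lambda$, the estimator of \citet{russac2019} and \citet{touati2020}, which rules out windup because $V_t^{-1}\preceq I/\lambda$.
\end{itemize}
Put $\rho=0$ in the first case and $\rho=(1-\eta)\lambda$ in the second. The closed loop is
\begin{align}
x_{t+1}&=(A_t-\hA_t)x_t+w_{t+1},\qquad V_{t+1}=\eta(V_t+x_tx_t^\top)+\rho I,\label{eq:loop}\\
\hA_{t+1}&=\big(\hA_t+x_{t+1}x_t^\top(V_t+x_tx_t^\top)^{-1}\big)(I-\rho V_{t+1}^{-1}).\label{eq:rls}
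\end{align}
For any matrix $B$, the last equation can be rewritten as
\begin{equation}\label{eq:centered}
(\hA_{t+1}-B)V_{t+1}=\eta\Big[(\hA_t-B)V_t+\big((A_t-B)x_t+w_{t+1}\big)x_t^\top\Big]-\rho B.
\end{equation}

\section{Non-stationarity Bias in Open Loop}

We first look at the estimator alone. Without noise or regularization, it equals the weighted average plant $\sum_\tau A_\tau\,\eta^{t-\tau}x_\tau x_\tau^\top V_t^{-1}$. The matrix weights sum to $I$, but they need not be contractions. The Cauchy--Schwarz argument of \citet{touati2020} gives the following bound. We keep it in the norm of the Gram matrix, as \citet{wang2026} do.

\begin{lemma}[Bias]\label{lem:bias}
For every matrix $B$,
\[
\norm{(\hA_t-B)V_t^{1/2}}^2\le\lambda_t\norm{B}^2+\sum_{\tau<t}\eta^{t-\tau}\norm{(A_\tau-B)x_\tau+w_{\tau+1}}^2.
\]
\end{lemma}
\begin{proof}
Let $X$ consist of the block $\sqrt{\lambda_t}I$ and the columns $\eta^{(t-\tau)/2}x_\tau$. Let $Y$ consist of the block $-\sqrt{\lambda_t}B$ and the columns $\eta^{(t-\tau)/2}((A_\tau-B)x_\tau+w_{\tau+1})$. Then $XX^\top=V_t$ and $(\hA_t-B)V_t^{1/2}=YX^\top V_t^{-1/2}$. We have $\norm{X^\top V_t^{-1/2}}=1$, and $\norm{YY^\top}$ is at most the right-hand side.
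\end{proof}

A perturbation of amplitude $\Delta$ thus contributes an error of at most $\Delta\,(\tr V_t/\lambda_{\min}(V_t))^{1/2}$. Two samples show that this order is attained. Ignore noise and regularization, and take
\begin{equation}\label{eq:example}
x_0=e_1,\qquad x_1=e_1+\nu e_2,\qquad A_0=0,\qquad A_1=\Delta\,e_1e_1^\top .
\end{equation}
The estimate interpolates both samples, so $\hA e_2=(\Delta/\nu)e_1$. A small change in the first column has been explained by a large coefficient in the second.

This example does not imply instability. In closed loop the regressors cannot be chosen freely, and a large excursion gives the estimator very informative data. In dimension two these effects are enough to restore stability.

\section{Main Results}

\begin{theorem}[Instability]\label{thm:unstable}
Let $n\ge3$, $\eta\in(0,1]$, $\Delta>0$ and $A\in\R^{n\times n}$. There are two deterministic plants, each differing from $A$ only in the first column and satisfying $\norm{A_t-A}\le\Delta$ and $\norm{A_{t+1}-A_t}\le\Delta$ for all $t$, such that the following holds for every $\lambda>0$ and $x_0$.
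\begin{enumerate}
\item[(a)] The first plant has period $2(n-1)(3n+2)$, and its trajectory explodes with positive probability. If $\eta<1$, then also
\[
\frac1T\sum_{t<T}\norm{x_t}^2\longrightarrow\infty\quad\text{almost surely.}
\]
\item[(b)] The second plant satisfies $\sum_{t\ge0}\norm{A_{t+1}-A_t}\le\Delta$, and its trajectory explodes with positive probability.
\end{enumerate}
\end{theorem}

For $\Delta<1$, the fixed feedback $u_t=-Ax_t$ achieves $\limsup_t\E\norm{x_t}^2\le n/(1-\Delta^2)$ on both plants. The instability is therefore caused by adaptation. It is not due to windup or to unbounded estimates: on the exploding trajectories that we construct for (a), $V_t^{-1}\to0$ and $\hA_t$ stays bounded.

\begin{theorem}[Stability]\label{thm:stable}
Let $n\le2$ and $\eta\in(0,1)$. There is $\Delta>0$, depending only on $\eta$, such that $\sup_t\E\norm{x_t}^2<\infty$ for all $\lambda>0$, $x_0$ and $A$, and every plant with $\sup_t\norm{A_t-A}\le\Delta$.
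\end{theorem}

\begin{corollary}
For every $\eta\in(0,1)$, the regulator tolerates small variations if and only if $n\le2$.
\end{corollary}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Plant & Forgetting & Dimension & Outcome\\
\midrule
constant & $\eta=1$ & any & stable and optimal \citep{guochen1991}\\
small amplitude & $\eta<1$ & $n\le2$ & mean-square stable (Theorem~\ref{thm:stable})\\
small amplitude, periodic & $\eta<1$ & $n\ge3$ & can be almost surely unstable (Theorem~\ref{thm:unstable}a)\\
small total variation & $\eta\le1$ & $n\ge3$ & can explode (Theorem~\ref{thm:unstable}b)\\
\bottomrule
\end{tabular}
\caption{The unmodified least-squares regulator under Gaussian noise.}
\end{table}

\section{Technical Highlights}\label{sec:high}

We describe the two arguments here and give the full proofs in the appendix.

\paragraph{The mechanism.} The destabilizing plant works in cycles. A cycle starts with a large state along $e_1$ and selects the coordinate $c\ge2$ that has gone longest without excitation. It first plants a bias in the entry $(1,c)$ of the estimate, as in \eqref{eq:example}. It then lets the state decay until further samples hardly affect the estimate. Finally it moves the state to coordinate $c$. The regulator responds to the false entry with a very large input along $e_1$, and the next cycle begins.

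A coordinate can store a bias only if its past excitation is small relative to the current scale. A coordinate that has rested for one cycle can return the growth of one cycle, less a loss due to the smallness of the perturbation. One that has rested for two cycles can return the growth of both, which covers the loss. Two spare coordinates are needed to rest for that long, hence $n\ge3$.

\paragraph{The plant.} Let $m=3n$ and $p=m+2$. Cycle $k\ge0$ consists of the times $kp+j$ with $0\le j<p$. It has a small parameter $\eps=\eps_k$, a coordinate $c=c_k=2+(k\bmod(n-1))$ and a sign $s=(-1)^{\lfloor k/(n-1)\rfloor}$. Put
\[
\alpha=\eps^{3n-8},\qquad \kappa=\eps^{4-3n},\qquad \nu=\eps^{9n-12}.
\]
Since $n\ge3$, we have $\alpha\le\eps$. Starting from $B_{-1}=A$, define
\begin{equation}\label{eq:plant}
B_k=B_{k-1}+s\sqrt\eta\,(\alpha e_1+\nu e_c)e_1^\top,\qquad
A_{kp+j}=B_k+\eps\sqrt\eta\cdot
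\begin{cases}
0,& j\in\{0,m+1\},\\
e_1e_1^\top,&1\le j<m,\\
e_ce_1^\top,& j=m.
\end{cases}
\end{equation}
For part (a), $\eps_k$ is a small constant. For part (b), $\eps_k=(k+k_0)^{-2}$ with $k_0$ large. In both cases
\begin{equation}\label{eq:slow}
1-2\sqrt{\eps_k}\le\eps_{k+1}/\eps_k\le1 .
\end{equation}

\paragraph{The invariant.} Let $R_k=x_{kp,1}$, assumed nonzero, and $L=R_k^{-1}\diag(1,\nu^{-1},\dots,\nu^{-1})$. For $0\le j\le p$ and any matrix $X$, set
\[
z_j=\eta^{-j/2}Lx_{kp+j},\qquad G_j=\eta^{-j}LV_{kp+j}L,\qquad X^\circ=\eta^{-1/2}LXL^{-1}.
\]
Let $E_-=(\hA_{kp}-B_{k-1})^\circ$. The \emph{age} $h_i\in\{1,\dots,n-1\}$ of a coordinate $i\ge2$ is defined by $i=c_{k-h_i}$, where $c_k$ is extended periodically to negative $k$. Put $h_1=1$ and
\[
\sigma_1=\eps^3,\qquad \sigma_i=\kappa\eps^{3h_i}\quad(i\ge2),\qquad \Sigma=\diag(\sigma_1,\dots,\sigma_n).
\]

\begin{definition}\label{def:primed}
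Cycle $k$ is \emph{primed} if $R_k\neq0$ and
\begin{enumerate}
\item[(P1)] $|(\Sigma^{-1}G_0\Sigma^{-1}-I)_{il}|<\min(h_i,h_l)/(4n^2)$ for all $i,l$;
\item[(P2)] $|z_{0,i}|<\eps^2\sigma_i$ for $i\ge2$;
\item[(P3)] $\norm{E_-^\top e_1}_{G_0}<2\alpha\eps\sigma_1$, and $\norm{E_-^\top e_i}_{G_0}<(1+h_i)\eps^3\sigma_i/\kappa$ for $i\ge2$.
\end{enumerate}
Let $\omega_j=\eta^{-(j+1)/2}Lw_{kp+j+1}$ and $Q_j=\eta^{-j-1}\rho L^2$. The cycle is \emph{quiet} if $\omega_j$, $Q_j$ and $B_k^\circ Q_j$ have norm at most $\eps^{20n}$ for all $0\le j<p$.
\end{definition}

\begin{lemma}[One cycle]\label{lem:cycle}
Suppose $\eps_k$ is below a threshold depending only on $n$. If cycle $k$ is primed and quiet, then cycle $k+1$ is primed, $|R_{k+1}|\ge\frac12\eta^{p/2}\eps_k^{-3}|R_k|$, and $\norm{z_j}\ge\eps_k^{7n}$ for $0\le j<p$.
\end{lemma}

As the scale grows, the noise matters less and less, so one primed cycle at a large scale is likely to be followed by infinitely many. The noise itself provides the first one.

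\begin{lemma}[Reachability]\label{lem:reach}
Let $k\ge3$ and $M>0$. From any value of $(x,V,\hA)$ with $V\succ0$ at time $(k-3)p$, some values of the next $3p$ noise vectors make cycle $k$ primed with $|R_k|>M$.
\end{lemma}

\paragraph{Dimension two.} For a $2\times2$ matrix, $\tr V^{-1}=\tr V/\det V$. Together with Lemma~\ref{lem:bias}, this identity shows that every amplification of the state uses up some of the ill-conditioning of $V_t$. We obtain a potential $\Psi_t$, roughly the logarithm of the condition number, which bounds the logarithm of the growth in one step and drops whenever growth occurs. Then $\log\tr V_t$ plus a small multiple of $\Psi_t^2$ is a Lyapunov function.

\section{Related Work}

\paragraph{Forgetting in bandits and MDPs:} Sliding windows and exponential weights were analysed for drifting linear bandits by \citet{cheung2019} and \citet{russac2019}. The gap in their bias bound was repaired by \citet{touati2020} and, independently, by \citet{zhao2021}; the former credit Peng Zhao with first noticing it. \citet{wang2026} simplify and extend the corrected analysis. \citet{luo2022} study the bias of least squares in non-stationary linear-quadratic control, with stabilizing controllers supplied to the learner.

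\paragraph{Adaptive control of time-varying plants:} \citet{johnstone1982} and \citet{glp1993} analyse least squares with forgetting under assumptions on the regressors. \citet{meyn1987} prove closed-loop stability for a first-order plant with a Kalman filter as estimator. Our use of reachability for the closed-loop Markov chain follows their approach. More recently, \citet{yu2023} stabilize drifting plants by convex body chasing, and \citet{bartos2025} do so with a least mean squares filter. The former also report simulations in which least squares with forgetting fails on a plant with jumps. Theorem~\ref{thm:unstable} shows that failure can occur with arbitrarily small changes.

\paragraph{Robustness and instability:} Classical instability examples use bounded deterministic disturbances \citep{egardt1979}, unmodelled dynamics \citep{rohrs1985}, missing excitation \citep{anderson1985} or superlinear nonlinearities \citep{guo1997}. Ours has a linear plant of the correct order and white noise. \citet{chen2021} prove that online least squares gives finite $\ell_2$-gain under a constant level of misspecification for scalar plants. Lemmas~\ref{lem:cycle} and~\ref{lem:reach} rule out such a result for the present regulator when $n\ge3$. The term $(A_t-A)x_t$ is an arbitrarily small misspecification in their sense, and a disturbance of finite duration starts an explosion.

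\section{Conclusion}

The matrix weights of least squares amplify parameter variations, and feedback can renew this amplification indefinitely. As a result, the self-tuning regulator with forgetting tolerates small variations in dimensions one and two and in no other. Full noise excitation, a persistent regularizer and the choice of forgetting factor do not change this.

\textbf{Limitations:} The destabilizing perturbation is specially designed, and we make no claim about typical ones. The event that starts an explosion can be very rare, and we do not bound the waiting time. Theorem~\ref{thm:stable} covers small amplitude at any speed, but not slow drift of large amplitude. We do not treat normalized or projected estimators. Nor do we treat scalar-output models of higher order, whose regressors have a shift structure.

\appendix

\section{Instability in Dimension Three and Above}

\subsection{One Cycle: Proof of Lemma~\ref{lem:cycle}}

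Constants in $O(\cdot)$ depend only on $n$. For vectors and matrices, $O(\cdot)$ refers to the norm. Let $J=\{2,\dots,n\}\setminus\{c\}$. Since $h_c=n-1$, the definitions give
\[
\sigma_c=\eps,\qquad\sigma_i\ge\eps^{-2}\ \ (i\in J),\qquad\alpha\kappa=\eps^{-4},\qquad\kappa\eps^m=\eps^4,\qquad\alpha\eps^m/\nu=\kappa.
\]
By (P1), $\norm{\Sigma^{-1}G_0\Sigma^{-1}-I}\le1/4$. Let $\Gamma$ be the $J\times J$ block of $\Sigma^{-1}G_0\Sigma^{-1}$.

\paragraph{Normalized recursions.} Put $E_j=(\hA_{kp+j}-B_k)^\circ$ and $r_j=(A_{kp+j}-B_k)^\circ z_j+\omega_j$. Equations \eqref{eq:loop} and \eqref{eq:centered} become
\begin{equation}\label{eq:norm}
z_{j+1}=r_j-E_jz_j,\qquad G_{j+1}=G_j+z_jz_j^\top+Q_j,\qquad E_{j+1}G_{j+1}=E_jG_j+r_jz_j^\top-B_k^\circ Q_j.
\end{equation}
By \eqref{eq:plant},
\[
r_j-\omega_j=\begin{cases}0,&j\in\{0,m+1\},\\ \eps z_{j,1}e_1,&1\le j<m,\\ (\eps/\nu)z_{m,1}e_c,&j=m.\end{cases}
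\]
Write $|v|_j=\norm{v}_{G_j^{-1}}$, which is nonincreasing in $j$, and let
\[
b_{i,j}=\norm{E_j^\top e_i}_{G_j}=|(E_jG_j)^\top e_i|_j.
\]
We have $|z_j|_{j+1}\le\min(1,|z_j|_j)$ and $\norm{G_j^{-1/2}}=O(\eps^{-3})$. Applying Cauchy--Schwarz and the triangle inequality to \eqref{eq:norm} gives
\begin{align}
|z_{j+1,i}-r_{j,i}|&\le b_{i,j}\,|z_j|_j,\label{eq:pred}\\
b_{i,j+1}&\le b_{i,j}+|r_{j,i}|\min(1,|z_j|_j)+O(\eps^{20n-3}).\label{eq:b}
\end{align}
Every error term displayed below is at least $\eps^{7n}$, and we will see that $|z_j|_j=O(\kappa)$. These terms therefore absorb the contributions of $\omega_j$, $Q_j$ and the last term of \eqref{eq:b}.

\paragraph{Step 0: the new baseline.} We have $E_0=E_--s(\alpha e_1+e_c)e_1^\top$ and $\norm{e_1}_{G_0}\le1.1\,\eps^3$. Also $r_0=\omega_0$, and for $i\ge2$ we have $r_{j,i}=\omega_{j,i}$ unless $(j,i)=(m,c)$. So (P3) and \eqref{eq:b} give
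\begin{equation}\label{eq:bs}
\begin{aligned}
b_{1,j}&=O(\alpha\eps^3) &&(j\le1),\\
b_{c,j}&\le1.2\,\eps^3 &&(j\le m),\\
b_{i,j}&\le(1+h_i+O(\eps))\,\eps^3\sigma_i/\kappa &&(i\in J,\ j\le p).
\end{aligned}
\end{equation}
Since $z_{0,1}=1$, we have $z_1=s(\alpha e_1+e_c)-E_-z_0+\omega_0$. By (P1) and (P2), $|z_0|_0=O(\eps^{-3})$. Hence (P3) yields
\begin{equation}\label{eq:z1}
z_{1,1}=s\alpha(1+O(\eps)),\qquad z_{1,c}=s+O(\eps),\qquad z_{1,i}=O(\sigma_i/\kappa)\quad(i\in J).
\end{equation}

\paragraph{Step 1: planting the bias.} The vector $z_1-z_{1,1}z_0$ has first coordinate zero. Its coordinate $c$ is $O(1)$, and each coordinate $i\in J$ is $O(\sigma_i)$. Therefore
\[
|z_1|_1\le|z_{1,1}|\,|z_0|_1+|z_1-z_{1,1}z_0|_0=O(\eps^{-1}).
\]
Let $\Sigma'$ be $\Sigma$ with the entries $1$ and $c$ replaced by $1$. By (P2) and \eqref{eq:z1},
\[
\Sigma'^{-1}z_0=e_1+O(\eps),\qquad \Sigma'^{-1}z_1=se_c+O(\eps).
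\]
Rows and columns $1$ and $c$ of $\Sigma'^{-1}G_0\Sigma'^{-1}$ are $O(\eps)$. Thus, for $j=2$,
\begin{equation}\label{eq:G}
\Sigma'^{-1}G_j\Sigma'^{-1}=I_{\{1,c\}}\oplus\Gamma+O(\eps).
\end{equation}
By monotonicity, $|v|_j\le2\norm{\Sigma'^{-1}v}$ for all $j\ge2$.

\paragraph{Step 2: decay.} We claim that for $2\le j\le m$,
\begin{equation}\label{eq:decay}
z_{j,1}=s\alpha\eps^{j-1}(1+O(\eps)),\qquad\norm{\Sigma'^{-1}z_j}=O(\eps^j),\qquad b_{1,j}\le\alpha\eps(1+O(\eps)).
\end{equation}
For $j=2$, use \eqref{eq:pred} with \eqref{eq:bs} and $|z_1|_1=O(\eps^{-1})$. It gives $z_{2,1}=\eps z_{1,1}+O(\alpha\eps^2)$ and shows that the other coordinates of $\Sigma'^{-1}z_2$ are $O(\eps^2)$. The bound on $b_{1,2}$ follows from \eqref{eq:b}, since $|r_{1,1}|=\alpha\eps(1+O(\eps))$.

Suppose \eqref{eq:decay} holds for some $j<m$. Then $|z_j|_j=O(\eps^j)$. By \eqref{eq:pred}, $z_{j+1,1}=\eps z_{j,1}+O(\alpha\eps^{j+1})$, and the other coordinates of $\Sigma'^{-1}z_{j+1}$ are $O(\eps^{j+3})$. By \eqref{eq:b}, $b_{1,j+1}\le b_{1,j}+O(\alpha\eps^4)$. As $\alpha\le\eps$, the claim follows. It also shows that \eqref{eq:G} holds for all $2\le j\le m+1$.

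\paragraph{Step 3: moving the state to coordinate $c$.} By \eqref{eq:decay}, $r_m=s\kappa(1+O(\eps))e_c+\omega_m$ and $|z_m|_m=O(\eps^m)$. Hence
\begin{equation}\label{eq:kick}
\Sigma'^{-1}z_{m+1}=s\kappa(1+O(\eps))e_c+O(\eps^m).
\end{equation}
This step increases $b_{c,j}$ by $O(\kappa\eps^m)=O(\eps^4)$. Since $r_{m+1}=\omega_{m+1}$, for $j\in\{m+1,p\}$ we get
\begin{equation}\label{eq:bend}
b_{1,j}\le\alpha\eps(1+O(\eps)),\qquad b_{c,j}\le1.3\,\eps^3.
\end{equation}

\paragraph{Step 4: the response of the regulator.} Summing the last recursion in \eqref{eq:norm} gives $(E_{m+1}G_{m+1})^\top e_1=r_{1,1}z_1+v$, where
\[
|v|_{m+1}\le b_{1,1}+\sum_{j=2}^{m}|r_{j,1}|\,|z_j|_j+O(\alpha\eps^3)=O(\alpha\eps^3).
\]
By \eqref{eq:G} and \eqref{eq:kick}, $|z_{m+1}|_{m+1}=O(\kappa)$ and $z_1^\top G_{m+1}^{-1}z_{m+1}=\kappa(1+O(\eps))$. Therefore
\begin{equation}\label{eq:out}
z_{p,1}=-r_{1,1}\kappa(1+O(\eps))+O(\alpha\eps^3\kappa)=-s\,\eps^{-3}(1+O(\eps)).
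\end{equation}
Since $R_{k+1}=\eta^{p/2}z_{p,1}R_k$, this proves the growth bound. The lower bound on $\norm{z_j}$ follows from $z_{0,1}=1$, \eqref{eq:z1}, \eqref{eq:decay} and \eqref{eq:kick}.

\paragraph{Step 5: the next cycle is primed.} Let $\Sigma''=\diag(\sigma_i'')$ be $\Sigma'$ with entry $c$ replaced by $\kappa$. By \eqref{eq:G} and \eqref{eq:kick},
\begin{equation}\label{eq:Gend}
\Sigma''^{-1}G_p\Sigma''^{-1}=I_{\{1,c\}}\oplus\Gamma+O(\eps).
\end{equation}
By \eqref{eq:pred}, \eqref{eq:bs} and \eqref{eq:bend},
\begin{equation}\label{eq:zend}
z_{p,i}=O(\eps^3\sigma_i'')\qquad(i\ge2).
\end{equation}
In cycle $k+1$, coordinate $c$ has age $1$ and every age in $J$ has increased by one.

Suppose first that $\eps_{k+1}=\eps$. The new $z_0$, $G_0$, $E_-$ and $\Sigma$ are then $z_p/z_{p,1}$, $G_p/z_{p,1}^2$, $E_p$ and $\eps^3\Sigma''$. We check the three conditions using \eqref{eq:out}.
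\begin{itemize}
\item (P1) follows from \eqref{eq:Gend}. Entries involving $1$ or $c$ are $O(\eps)$. Entries in $J\times J$ have moved by $O(\eps)$, while their allowance has grown by $1/(4n^2)$.
\item (P2) follows from \eqref{eq:zend}, with $O(\eps^3)$ in place of $\eps^2$.
\item (P3) follows from \eqref{eq:bs} and \eqref{eq:bend}. For rows $1$, $c$ and $i\in J$, the constants obtained are $1$, $1.3$ and $1+h_i$, each up to $O(\eps)$. The constants allowed are $2$, $2$ and $2+h_i$.
\end{itemize}
In general, replacing $\eps$ by $\eps_{k+1}$ changes each normalizing factor by a factor $1+O(\sqrt\eps)$, by \eqref{eq:slow}. The slack in each condition absorbs this. \qed

\subsection{Reachability: Proof of Lemma~\ref{lem:reach}}

By choosing the noise we can prescribe the next $3p=9n+6$ states. By \eqref{eq:rls}, when $x_t=0$ or $x_{t+1}=0$ the estimate is only multiplied by $I-\rho V_{t+1}^{-1}$, which has norm at most one. Let $P$ and $R$ be large, and let $L$ and $\Sigma$ be the matrices of cycle $k$ for $R_k=R$. We start with $2n+5$ zero states and continue as follows.
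\begin{enumerate}
\item For $i=1,\dots,n$, use the two states $Pe_i,\,0$. At the end of this stage $\norm{\hA_t}$ is bounded independently of $P$. From then until time $kp$, we have $V_t\succeq\eta^{3p}P^2I$.
\item For $i=1,\dots,n$, use the three states
\[
x_t=V_te_i,\qquad x_{t+1}=(1+(V_t)_{ii})(B_{k-1}-\hA_t)e_i,\qquad x_{t+2}=0.
\]
Then $x_{t+1}x_t^\top(V_t+x_tx_t^\top)^{-1}=(B_{k-1}-\hA_t)e_ie_i^\top$. This update replaces column $i$ of the estimate by that of $B_{k-1}$.
\item For $i=1,\dots,n$, use the two states $x_t=\eta^{-(kp-t)/2}\sigma_iL^{-1}e_i$ and $x_{t+1}=0$.
\item End with $x_{kp}=Re_1$.
\end{enumerate}
After the first stage, every factor $I-\rho V_{t+1}^{-1}$ is $I+O(P^{-2})$. So $\hA_{kp}-B_{k-1}$ and $E_-$ are $O(P^{-2})$, with constants independent of $P$ and $R$. For fixed $P$, we have $G_0\to\Sigma^2$ as $R\to\infty$, and $z_0=e_1$. Taking first $P$ and then $R>M$ large gives (P1)--(P3). \qed

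\subsection{Proof of Theorem~\ref{thm:unstable}}

\paragraph{Size of the perturbation.} For constant $\eps$, the increments of $B_k$ cancel over $2(n-1)$ cycles. The plant therefore has period $2(n-1)p$, with $\norm{A_t-A}\le2n\eps$ and $\norm{A_{t+1}-A_t}\le2\eps$. For $\eps_k=(k+k_0)^{-2}$, the amplitude and the total variation are both at most $6\sum_k\eps_k$.

Put $\bar R_k=\eps_k^{29n}|R_k|$. We take $\eps_0$ so small that these bounds are at most $\Delta$ and that Lemma~\ref{lem:cycle} applies and gives $\bar R_{k+1}\ge2\bar R_k$. This choice depends only on $n$, $\eta$ and $\Delta$.

\paragraph{Explosion.} We have $\norm{L}\le\eps_k^{20n}/\bar R_k$ and $B_k^\circ Q_j=\eta^{-j-3/2}\rho LB_kL$. So there is a constant $D$, independent of $k$, such that cycle $k$ is quiet whenever
\[
\bar R_k\ge D\Big(1+\max_{1\le j\le p}\norm{w_{kp+j}}\Big).
\]
By Markov's inequality we can choose $D'$ with $p\sum_{l\ge0}\P\big(D(1+\norm{w_1})>2^lD'\big)\le1/2$. Call cycle $k$ \emph{launched} if it is primed and $\bar R_k>D'$.

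Suppose cycle $k$ is launched. With conditional probability at least $1/2$ given $\F_{kp}$, for every $l\ge0$ all noise vectors of cycle $k+l$ satisfy $D(1+\norm{w})\le2^lD'$. By induction with Lemma~\ref{lem:cycle}, all these cycles are then primed and quiet, and $\bar R_{k+l}>2^lD'$. Throughout cycle $k+l$, the bound on $\norm{z_j}$ gives $\norm{x_t}\ge\eta^{p/2}\bar R_{k+l}$. The trajectory therefore explodes.

For constant $\eps$, the bounds on $b_{i,j}$ and $G_j^{-1}$ in the proof of Lemma~\ref{lem:cycle} also show that $\hA_t$ is bounded and $V_t^{-1}\to0$ on these trajectories.

Let $X_k=(x_{kp},V_{kp},\hA_{kp})$. Being launched is an open condition on $X_{k+3}$, which is a continuous function of $X_k$ and the intervening noise. By Lemma~\ref{lem:reach}, the probability that cycle $k+3$ is launched is a positive function of $X_k$. Taking $k=0$ proves (b) and the first claim of (a).

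\paragraph{Almost sure divergence.} Consider the periodic plant with $\eta<1$, and let $\mathcal E$ be the event of explosion. The positive function above is lower semicontinuous by Fatou's lemma, and it depends on $k$ only modulo $2(n-1)$. So for every compact set $\mathcal K$ of triples with $V\succ0$ there is $\pi>0$ such that
\[
\P(\mathcal E\mid\F_{kp})\ge\pi\quad\text{whenever }X_k\in\mathcal K.
\]
By L\'evy's zero--one law, the left side tends to zero almost surely on $\mathcal E^c$. Thus, almost surely on $\mathcal E^c$, the sequence $X_k$ visits each of the compact sets
\[
\mathcal K_M=\big\{\norm{x}^2+\tr V+\norm{\hA V^{1/2}}^2\le M,\ \ \det V\ge d_0\big\},\qquad M=1,2,\dots,
\]
only finitely often, where $d_0=\eta^{np}(2n)^{-2n}$.

By Lemma~\ref{lem:det}(i) below, $\P(\det V_{kp}\ge d_0\mid\F_{(k-1)p})\ge1/2$. By the strong law for bounded martingale differences, the indices $k$ with $\det V_{kp}\ge d_0$ have lower density at least $1/2$ almost surely.

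Now suppose that $T^{-1}\sum_{t<T}\norm{x_t}^2$ stays bounded along a subsequence. Use $\eta<1$, Lemma~\ref{lem:bias} with $B=0$, and the strong law for $\norm{w_t}^2$. They show that the time averages of $\tr V_t$ and $\norm{\hA_tV_t^{1/2}}^2$ are bounded along the same subsequence. For large $M$, at least three quarters of the indices $k<T/p$ then satisfy the first condition defining $\mathcal K_M$. Hence $X_k\in\mathcal K_M$ infinitely often, which has probability zero on $\mathcal E^c$. On $\mathcal E$ the averages clearly diverge. \qed

\section{Stability in Dimensions One and Two: Proof of Theorem~\ref{thm:stable}}

Put $\delta=\Delta\sqrt{18/\eta}$ and $H=\log(1/\delta)$. We assume $\delta\le1/4$, so that $H\ge1$. For $y\ge0$ write $\bar y=\min(y,H)$. Constants $C$ may depend on $\eta,\lambda,A,x_0,\Delta$, while constants $c_0$ are absolute. Both may change from line to line.

\subsection{Single Step Bounds}
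Define
\[
T_t=\tr V_t,\qquad\ell_t=\norm{x_t}^2_{V_t^{-1}},\qquad q_t=\frac{\norm{x_t}^2}{T_t}\le\ell_t,\qquad a_t=\log(1+q_t),
\]
\[
\chi_t=\log(\tr V_t\,\tr V_t^{-1})\ge0,\qquad\beta_t=\log\frac{\tr V_t^{-1}}{\tr\,(V_t+x_tx_t^\top)^{-1}}\ge0.
\]
The map $V\mapsto\eta V+\rho I$ does not increase the ratio of the eigenvalues. Therefore
\begin{equation}\label{eq:chi}
\chi_{t+1}\le\chi_t+a_t-\beta_t,\qquad T_{t+1}=\eta T_t(1+q_t)+n\rho.
\end{equation}
For $n=2$, the identity $\tr V^{-1}=\tr V/\det V$ gives $e^{\beta_t}=(1+\ell_t)/(1+q_t)$. For $n=1$ we have $\ell_t=q_t$. In both cases,
\begin{equation}\label{eq:two}
\frac{\ell_t}{1+q_t}\le e^{\beta_t}-1+\frac{q_t}{1+q_t}\le e^{\beta_t}-1+\bar a_t.
\end{equation}
Let $N_t^2=\lambda\norm{A}^2+\sum_{\tau<t}\eta^{t-\tau}\norm{w_{\tau+1}}^2$. Lemma~\ref{lem:bias} with $B=A$, Minkowski's inequality and $\norm{x_t}^2\le T_t\ell_t$ give
\begin{equation}\label{eq:state}
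\norm{x_{t+1}}\le\big(2\Delta\sqrt{T_t}+N_t\big)\sqrt{\ell_t}+\norm{w_{t+1}}.
\end{equation}

\subsection{The Lyapunov Function}
For $t\ge1$ let
\[
\Psi_t=H+\chi_t+a_t+\frac{\bar a_t}4,\qquad U_t=\log T_t+\frac{8\Psi_t^2}{H},\qquad
W_t=1+\frac1{\det V_{t-1}}+\sum_{\tau=1}^{t+1}\eta^{t+1-\tau}\norm{w_\tau}^2.
\]

We begin with a crude bound. The quantities $N_{t-1}^2$, $N_t^2$, $\norm{w_t}^2$, $\norm{w_{t+1}}^2$, and $1/\det V_\tau$ for $|\tau-t|\le1$, are all at most $CW_t$. Moreover,
\[
T_{t-1}+\norm{x_{t-1}}^2\le\frac{T_t}\eta,\qquad\tr V_\tau^{-1}\le\frac{1+T_\tau}{\det V_\tau},\qquad\ell_\tau\le\norm{x_\tau}^2\tr V_\tau^{-1}.
\]
Apply \eqref{eq:state} at time $t-1$ and then at time $t$. This bounds each of $\norm{x_t}$, $\norm{x_{t+1}}$, $T_{t+1}$, $\ell_t$, $\ell_{t+1}$, $e^{\chi_t}$ and $e^{\chi_{t+1}}$ by $C(T_t+W_t)^{c_0}$. Hence
\begin{equation}\label{eq:crude}
\max\{\Psi_t,\ \Psi_{t+1},\ \log T_{t+1}\}\le C+c_0\log(T_t+W_t).
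\end{equation}
We now distinguish two cases, according to a large constant $C_1\ge1$.

\paragraph{Case 1: $T_t\ge C_1W_t^2$.} For large $C_1$ we have $N_t\le\Delta\sqrt{T_t}$. Then \eqref{eq:state} gives $\norm{x_{t+1}}^2\le18\Delta^2T_t\ell_t+2\norm{w_{t+1}}^2$. Dividing by $T_{t+1}$ and using \eqref{eq:chi} and \eqref{eq:two},
\[
q_{t+1}\le\delta^2(e^{\beta_t}-1)+\delta^2\bar a_t+\zeta_t,\qquad\zeta_t=\frac{2}{\eta\sqrt{T_t}}.
\]
Consider the function
\[
f(\beta)=\beta-\log\big(1+\delta^2(e^\beta-1)\big)=-\log\big(\delta^2+(1-\delta^2)e^{-\beta}\big).
\]
It is concave and increasing, with $f(0)=0$ and $f(H)\ge-\log(2\delta)\ge H/2$. So $f(\beta)\ge\bar\beta/2$ for $\beta\ge0$, and
\[
a_{t+1}\le\beta_t-\tfrac12\bar\beta_t+\delta^2\bar a_t+\zeta_t,\qquad\bar a_{t+1}\le\bar\beta_t+\delta^2\bar a_t+\zeta_t.
\]
Combining these with \eqref{eq:chi},
\[
\Psi_{t+1}-\Psi_t\le-\tfrac14\bar\beta_t-\big(\tfrac14-\tfrac54\delta^2\big)\bar a_t+\tfrac54\zeta_t\le-\tfrac18\bar a_t+2\zeta_t.
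\]
Since $\Psi_t\ge\max(H,a_t)$, we have $\Psi_t\bar a_t\ge Ha_t$. Squaring therefore gives
\[
\Psi_{t+1}^2\le\Psi_t^2-\tfrac18Ha_t+4\zeta_t\Psi_t+4\zeta_t^2.
\]
By \eqref{eq:chi}, $\log T_{t+1}\le\log T_t+\log\eta+a_t+C/T_t$. The terms in $a_t$ cancel in $U_{t+1}-U_t$, and \eqref{eq:crude} yields
\[
U_{t+1}\le U_t+\log\eta+\frac{C(1+\log T_t)}{\sqrt{T_t}}\le U_t+\tfrac12\log\eta
\]
when $C_1$ is large enough. Fix such a $C_1$.

\paragraph{Case 2: $T_t<C_1W_t^2$.} Here \eqref{eq:crude} directly gives $U_{t+1}\le C+c_0\log W_t+(c_0/H)\log^2W_t$.

\subsection{Final Moment Bound}
The two cases together give, for $t\ge1$,
\begin{equation}\label{eq:final}
e^{U_{t+1}}\le\sqrt\eta\,e^{U_t}+C\exp\Big(c_0\log W_t+\frac{c_0}H\log^2W_t\Big).
\end{equation}
The noise sum in $W_t$ has an exponential moment bounded uniformly in $t$. Together with Lemma~\ref{lem:det}(ii), this gives $\P(\log W_t\ge r)\le Ce^{-\gamma r^2}$ for all $t\ge1$ and $r\ge0$, where $\gamma>0$ depends only on $\eta$.

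Choose $\Delta$ so small that $c_0/H\le\gamma/2$. This choice depends only on $\eta$. The last term of \eqref{eq:final} then has uniformly bounded expectation. Also $\E e^{U_1}<\infty$, because $V_1$ is deterministic and $a_1\le C+\log(1+\norm{w_1}^2)$. Since $\eta<1$, we conclude that $\sup_t\E e^{U_t}<\infty$. Finally, $\eta\norm{x_t}^2\le T_{t+1}\le e^{U_{t+1}}$. \qed

\section{Technical Lemma}

\begin{lemma}[Excitation by the noise]\label{lem:det}
The following hold for every plant.
\begin{enumerate}
\item[(i)] If $t>\tau+n$ and $\theta>0$, then $\P\big(\det V_t<\eta^{n(t-\tau)}\theta^{2n}\mid\F_\tau\big)\le n\theta$.
\item[(ii)] If $\eta<1$, there are $\gamma'=\gamma'(n,\eta)>0$ and $C=C(n,\eta,\lambda)$ such that $\P(\det V_t\le e^{-r})\le Ce^{-\gamma'r^2}$ for all $t\ge0$ and $r\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D_\tau=|\det[x_{\tau+1},\dots,x_{\tau+n}]|$. It is the product over $i$ of the distance from $x_{\tau+i}$ to the span of $x_{\tau+1},\dots,x_{\tau+i-1}$. Given $\F_{\tau+i-1}$, the component of $x_{\tau+i}$ along a unit normal to this span is Gaussian with variance one. So the distance is at most $\theta$ with conditional probability at most $\theta$. Therefore
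\[
\P(D_\tau\le\theta^n\mid\F_\tau)\le n\theta.
\]
Since $\det V_t\ge\eta^{n(t-\tau)}D_\tau^2$ for $t>\tau+n$, this proves (i).

For (ii) it suffices to consider large $r$. Put $K=\lfloor r/(2n^2\log(1/\eta))\rfloor-1$, so that $\eta^{n(nK+1)}\ge e^{-r/2}$. If $t\le nK$, then $\det V_t\ge\lambda^n\eta^{nt}\ge\lambda^ne^{-r/2}>e^{-r}$. Otherwise, $\det V_t\le e^{-r}$ forces $D_\tau\le e^{-r/4}$ for each $\tau=t-1-jn$ with $1\le j\le K$. These determinants involve disjoint blocks of time. By successive conditioning, the probability is at most $(ne^{-r/(4n)})^K$, which has the claimed form.
\end{proof}

\end{document}
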